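# Unbounded Parallelism Only Squares the Training Length: Length Generalization in Recurrent Threshold and Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent threshold networks and spiking neural networks (SNNs) can be trained by convex optimization when they consist of many parallel subnetworks. We ask how long the training sequences must be before such a network is correct at every length. The classical bound is linear in the number of subnetworks, which the convex approach lets grow with the data. We prove that a sum of $K$ machines with $q$ states each is determined by its values on sequences of length $O(q^2\log^5 q\,\log Kq)$, over any alphabet, and that the exponent 2 is optimal. For threshold subnetworks with $m$ neurons and real inputs of fixed dimension, the dependence on $K$ disappears. The necessary and sufficient training length is $4^m m^{O(1)}$ for arbitrarily many subnetworks, against $\Theta(2^m)$ for one. We prove a corresponding bound for leaky integrate-and-fire networks with real membrane potentials, under a condition that can be checked on the training data. At these lengths and with small regularization, every global optimum of the convex program recovers a realizable integer-valued target on all sequences after rounding.

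## 1 Introduction

The spike function is not differentiable, so SNNs are usually trained with surrogate gradients, which carry no optimality guarantee. Anonymous (2026), building on Ergen et al. (2023), proposed an alternative. The network is a sum of $K$ recurrent subnetworks, and training becomes a convex program over a dictionary of spike patterns. The reformulation allows $K$ to be as large as the number of training labels.

That work's main experiment trains on short additions and tests on much longer ones, but its theory concerns only the training set. This leaves a basic question open: **when does a global optimum on short sequences have to be correct on long ones?**

For a single subnetwork with $q$ states, sequences of length about $2q$ suffice (Moore, 1956). For $K$ subnetworks, linear algebra gives $2Kq$. This is of little use for convex training, because adding longer training sequences increases the admissible $K$ faster than it increases the length. The overparameterization that makes training convex thus appears to obstruct extrapolation.

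We show that its cost is limited. Up to logarithmic factors, the required length grows with $K$ until $K\approx q$, and then stops growing. Our contributions are the following.

- **Sums of machines.** A sum of $K$ machines with $q$ states is determined at length $O(q\min\{K,q\})$, up to a polylogarithmic factor in $Kq$. We give a matching lower bound.
- **Threshold and spiking networks.** We obtain training lengths independent of $K$, even for real inputs. The bound has the optimal exponent for threshold networks. It is also nearly optimal for SNNs with one hidden layer whose time constant and dynamic range are comparable.
- **Convex training.** At these lengths, the training error of a reconstructed network controls its error on every sequence, whichever hidden weights are chosen to realize the dictionary.

## 2 Related Works

### 2.1 Convex Training and Length Generalization

Ergen et al. (2023) give convex formulations for feedforward threshold networks, and Anonymous (2026) treats recurrent and spiking ones. Udupi et al. (2026) bound the loss of optimality caused by sampling the dictionary. These guarantees concern the training objective.

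Chen et al. (2025) formalize non-asymptotic length generalization. The learner sees all sequences up to some length and must be correct on all others. They treat single automata, grammars and fragments of C-RASP. Yang et al. (2026) and Henry et al. (2026) study such bounds for Transformers. We use the same criterion for networks with an unrestricted number of parameters.

### 2.2 Lengths of Matrix Algebras

A nonzero weighted automaton of dimension $n$ is nonzero on a word of length less than $n$ (Schützenberger, 1961; Paz, 1971). This gives the bound linear in $Kq$. General bounds on the length of a matrix algebra (Shitov, 2019) are also at least linear in $Kq$ when applied to the whole network.

For a finite alphabet $\Sigma$, one can do better using polynomial identities. The transition matrices satisfy an identity of degree $2q$, and every word satisfies a fixed polynomial of degree $O(q^2)$. The estimate of Belov & Kharitonov (2012) in Shirshov's theorem then yields length $|\Sigma|q^{O(\log q)}$, or $|\Sigma|2^{O(m^2)}$ for threshold subnetworks. This is the best bound independent of $K$ that we know how to extract from earlier work.

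Our proof uses several existing ideas. Alternating polynomials can absorb traces and symmetric functions of eigenvalues, as in the work of Formanek, Razmyslov and Zubrilin (see Aljadeff et al., 2020). Lemma A.3 adapts the rank reduction of Shitov (2019) from one representation to a family. Lengths of block triangular algebras are treated by Markova (2005). The use of small powers as Galois conjugates is familiar from the study of torsion points (Beukers & Smyth, 2002).

## 3 Length Generalization of Parallel Networks

### 3.1 Notation and Preliminaries

Logarithms are in base 2, and $c,C>0$ denote absolute constants that may change between statements. We write $\sigma(x)=\mathbb I\{x\ge0\}$. Inputs come from a set $\Sigma$, possibly infinite, and $\Sigma^+$ is the set of nonempty finite sequences. Outputs are scalar; vector outputs are handled one coordinate at a time.

The *horizon* of a class of functions on $\Sigma^+$ is the least $T$ such that any two members that agree on all sequences of length at most $T$ are equal. This is the length complexity of Chen et al. (2025). At the horizon, every interpolator from the class recovers every target in the class. Below it, no learner recovers all targets.

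A *$q$-state machine* has at most $q$ states, an initial state, a deterministic transition for each input, and a real output attached to each state. It maps a sequence to the output of the state reached.

**Theorem 3.1** (Sums of finite-state machines)**.** *Let $f$ be a sum of $K$ functions, each computed by a $q$-state machine. If $f$ vanishes on all sequences in $\Sigma^+$ of length at most*
$$C\,q^2\log^5(2q)\,\log(2Kq),$$
*then $f$ vanishes on $\Sigma^+$.*

The proof is in Appendix A. Applying the theorem to a difference bounds the horizon of such sums. There is no restriction on the alphabet or on the magnitudes of the outputs.

### 3.2 Recurrent Threshold Networks

Let $\Sigma\subseteq\mathbb R^d$. A threshold subnetwork evolves by
$$H_l^t=\sigma\big(H_{l-1}^tP_{l,\mathrm{in}}+H_l^{t-1}P_{l,\mathrm{rec}}+b_l\big),\qquad H_0^t=X^t,\quad H_l^0=0.$$
This is the model of Anonymous (2026) with biases allowed. A parallel network adds linear readouts of the last layers of its subnetworks. Let $\mathcal F_m$ be the class of parallel networks with any finite number of subnetworks, each having at most $m$ neurons in total. Depths and weights are arbitrary.

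**Theorem 3.2** (Horizon of parallel threshold networks)**.** *For every nonempty $\Sigma\subseteq\mathbb R^d$, the horizon $T_m$ of $\mathcal F_m$ satisfies*
$$c\,4^m\ \le\ T_m\ \le\ C\,4^m\,m^8\,d\log(2d).$$
*The horizon of a single subnetwork with at most $m$ neurons is $\Theta(2^m)$.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix D.

### 3.3 Spiking Neural Networks

A leaky integrate-and-fire (LIF) subnetwork evolves by
$$U_l^t=S_{l-1}^tP_{l,\mathrm{in}}+U_l^{t-1}B_l-S_l^{t-1}R_l+b_l,\qquad S_l^t=\sigma(U_l^t).$$
Here $S_0^t=X^t$, $S_l^0=0$, the initial potential $U_l^0$ is a parameter, and the leak $B_l$ and reset $R_l$ are diagonal. The readout is linear in the last layer's spikes.

The subnetwork has *time constant at most $\tau$* if all leaks lie in $[0,1-1/\tau]$. It has *dynamic range at most $\kappa$ up to time $T$* if each neuron has some $\gamma>0$ with
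$$\gamma\le|U^t|\le\kappa\gamma\qquad\text{for all input sequences from }\Sigma\text{ and all }1\le t\le T.$$
This condition is invariant under rescaling a neuron and involves only sequences of training length.

**Theorem 3.3** (Horizon of parallel LIF-SNNs)**.** *Let $\Sigma\subseteq\mathbb R^d$, let $\kappa,\tau\ge1$, and let*
$$T\ \ge\ (18\kappa\tau)^m+(2\kappa+2)^{2m}\,d\,\big(2m\log(2d\kappa\tau)\big)^{C}.$$
*Consider two parallel LIF-SNNs with any numbers of subnetworks. Suppose each subnetwork has at most $m$ neurons, time constant at most $\tau$, and dynamic range at most $\kappa$ up to time $T$. If the networks agree on all sequences of length at most $T$, they agree on all sequences.*

The proof is in Appendix C. In an SNN with one hidden layer, every neuron is a separate subnetwork, so $m=1$ at any width. The sufficient length is then $\widetilde O(\kappa\tau+d\kappa^2)$, independent of the number of neurons.

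### 3.4 Consequences for Parameter Reconstruction

Let $\Sigma$ be finite, let the target be $y\in\mathcal F_m$, and train on all sequences of length at most $T$. The complete dictionary $D$ has one column for each spike pattern that a last-layer neuron can produce on these sequences. A *witness* for a column is a subnetwork that produces it. Parameter reconstruction solves
$$\min_v\ \|Dv-Y\|_2^2+\beta_{\mathrm{reg}}\|v\|_1,\tag{1}$$
where $Y$ lists the labels, and assembles a network from witnesses of the active columns. Put $\|y\|_D=\min\{\|v\|_1:Dv=Y\}$.

**Corollary 3.4** (Global optima extrapolate)**.** *There is a constant $A$, depending only on $\Sigma$ and $m$, such that for $T\ge T_m$ and all $f,y\in\mathcal F_m$,*
$$\sup_{w\in\Sigma^+}|f(w)-y(w)|\le A\max_{|w|\le T}|f(w)-y(w)|.\tag{2}$$
*Every network reconstructed from a minimizer of (1), with any witnesses, has error at most $A\sqrt{\beta_{\mathrm{reg}}\|y\|_D}$ at all lengths.*

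*Proof.* Only finitely many transition tables occur over $\Sigma$, so $\mathcal F_m$ is a finite-dimensional space of bounded functions. By Theorem 3.2, the maximum over sequences of length at most $T_m$ is a norm on this space. Equivalence of norms gives (2). A minimizer of (1) has squared residual at most $\beta_{\mathrm{reg}}\|y\|_D$. ∎

For an integer-valued target and small $\beta_{\mathrm{reg}}$, rounding therefore gives the exact answer at every length. Inequality (2) also applies to Gaussian and surrogate-pretrained witnesses. The same proof works for the LIF class of Theorem 3.3.

Addition is one such target. For base-$b$ digits $x_1^t,x_2^t$, take the $2b-1$ neurons
$$h_i^t=\sigma(x_1^t+x_2^t+h_b^{t-1}-i),\qquad 1\le i\le 2b-1.$$
The carry is $h_b^t$ and the sum digit is $\sum_ih_i^t-b\,h_b^t$.

## 4 Lower Bounds

**Theorem 4.1.**

1. *On any nonempty alphabet, sums of $K$ machines with $q$ states have horizon at least $c\,q\min\{K,q\}$.*
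2. *On $d$ letters, sums of $2^d$ two-state machines have horizon at least $d$. On one-hot inputs in $\mathbb R^d$, so does $\mathcal F_1$.*
3. *LIF-SNNs with one hidden layer, time constant at most $\tau$, and dynamic range at most $\kappa$ at all times have horizon at least $c\min\{\kappa,\tau\}^2$.*

The constructions are in Appendix D. Part 1, Theorem 3.1 and the classical bound together determine the horizon as $q\min\{K,q\}$, up to a polylogarithmic factor in $Kq$. Part 2 shows that growth with $\log K$ and with $d$ cannot be avoided. By part 3, the horizon for one hidden layer is $\widetilde\Theta(\kappa^2)$ when $\tau=\Theta(\kappa)$ and $d$ is fixed.

## 5 Analysis

### 5.1 Why the Exponent Is Two

The proof isolates one irreducible component of the network by repeatedly discarding half of the components. Each halving may use only about $q^2$ letters. There are two obstacles.

First, components are distinguished by traces, which a linear combination of words cannot use directly. We gain access to all traces at a one-time cost of $\widetilde O(q^2)$ letters.

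Second, a distinguishing word can have length about $q$, and its eigenvalues range over about $q^2$ roots of unity. Direct interpolation would cost $q^3$. However, a component of dimension $r$ has at most $q/r$ Galois conjugates. This forces relations $\mu^b=\lambda^a$ between its eigenvalues, with $a,b=\widetilde O(q/r)$. A short chain of these relations acts like repeated squaring and reduces the cost to $\widetilde O(q^2)$.

### 5.2 Fitting Values and Fitting Signs

Agreement of signs is not enough. For $m\ge3$, let $\mathcal P$ be the set of primes up to $2^{m-2}$. By Appendix D, the function of the sequence length
$$f(t)=\sum_{p\in\mathcal P}\mathbb I\{p\mid t\}-|\mathcal P|+\tfrac12$$
belongs to $\mathcal F_m$. It is negative until $t=\prod_{p\in\mathcal P}p=\exp(\Theta(2^m))$. Thus the horizon becomes doubly exponential in $m$ if only the sign of the readout is observed.

## 6 Conclusion

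Passing from one recurrent threshold subnetwork to arbitrarily many squares the required training length, up to lower-order factors. The parallel architecture used for convex training therefore has a length generalization guarantee that does not depend on its width. LIF networks with bounded dynamic range have one as well.

**Limitations.** As in Chen et al. (2025), agreement is required on all sequences up to the horizon. We give no efficient way to enumerate the dictionary and no useful bound on the constant $A$. The horizon is necessarily exponential in the size of a subnetwork, so the results are most informative for many small subnetworks. The LIF bound is shown to be nearly tight only in the regime stated in §4. For general machines with $K$ exponential in $q$, the factor $\log K$ leaves a polynomial gap.

## References

E. Aljadeff, A. Giambruno, C. Procesi, and A. Regev. *Rings with Polynomial Identities and Finite Dimensional Representations of Algebras*. AMS, 2020.

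S. A. Amitsur and J. Levitzki. Minimal identities for algebras. *Proceedings of the AMS*, 1, 1950.

Anonymous. Globally optimal training of spiking neural networks via parameter reconstruction. Manuscript under review, 2026.

S. Arimoto. Periodic sequences of states of an autonomous circuit consisting of threshold elements (in Japanese), 1963.

A. Belov and M. Kharitonov. Subexponential estimates in Shirshov theorem on height. arXiv:1207.2987, 2012.

F. Beukers and C. J. Smyth. Cyclotomic points on curves. In *Number Theory for the Millennium I*, 2002.

B. Cessac. A discrete time neural network model with spiking neurons. *Journal of Mathematical Biology*, 56, 2008.

T. Chen, T. Ma, and Z. Li. Non-asymptotic length generalization. arXiv:2506.03085, 2025.

T. Ergen, H. I. Gulluk, J. Lacotte, and M. Pilanci. Globally optimal training of neural networks with threshold activation functions. arXiv:2303.03382, 2023.

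M. Henry, M. Rizvi-Martel, and M. Hahn. Quantitative generalization bounds for multi-layer transformers: A few long strings can beat many short ones. arXiv:2610.35715, 2026.

O. V. Markova. On the length of upper-triangular matrix algebra. *Russian Mathematical Surveys*, 60, 2005.

E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4, 1961.

Y. Shitov. An improved bound for the lengths of matrix algebras. *Algebra & Number Theory*, 13(6), 2019.

H. Udupi, C. Ang, S. Kim, X. Yang, and C. Zhai. Convex optimization of spiking neural networks with global and approximation guarantees. arXiv:2605.08022, 2026.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238, 2026.

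# Appendix

## A Proof of Theorem 3.1

### A.1 Modules and cited results

Assume $q\ge2$ and put $\Lambda=\log(2q)$. Any one sequence uses finitely many inputs, so we may assume that $\Sigma$ is finite. Let $\mathcal R=\mathbb C\langle\Sigma\rangle$ be the free algebra, whose elements are linear combinations of words. We use three standard results.

- **Density theorem.** If $V_1,\dots,V_N$ are pairwise nonisomorphic finite-dimensional simple $\mathcal R$-modules, then $\mathcal R$ maps onto $\prod_i\operatorname{End}(V_i)$.
- **Shitov (2019).** The algebra generated by a set of $n\times n$ matrices is spanned by their products of length at most $2n\log n+4n$.
- **Amitsur & Levitzki (1950).** Let $\mathrm{St}_n=\sum_\pi\operatorname{sgn}(\pi)x_{\pi(1)}\cdots x_{\pi(n)}$. For $b\ge2$, the polynomial $\mathrm{St}_{2b-2}$ vanishes identically on $n\times n$ matrices if and only if $n<b$.

A machine has a rational *transition module*. Its basis is the set of states, and each letter acts by its transition matrix.

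Let $1\le s\le q$. Call a simple $\mathcal R$-module $V$ *$s$-admissible* if it is a constituent of $W\otimes\mathbb C$, where $W$ is a rational composition factor, of dimension at most $s$, of the transition module of a $q$-state machine. Such modules have two properties.

**(P1)** Every eigenvalue of a word on $V$ is zero or a root of unity of order at most $q$. Indeed, the word acts on the machine as a self-map of at most $q$ states.

**(P2)** If $\dim V=r$, the characteristic polynomial of a word on $V$ has at most $\lfloor s/r\rfloor$ Galois conjugates. Indeed, every conjugate of $V$ under $\operatorname{Aut}(\mathbb C)$ is also a constituent of $W\otimes\mathbb C$.

The main step is the following.

**Proposition A.1.** *Let $\mathcal V$ be a set of $N\ge1$ pairwise nonisomorphic $s$-admissible modules. Words of length at most $Cs^2\Lambda^5\log(2N)$ span $\prod_{V\in\mathcal V}\operatorname{End}(V)$.*

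Fix $\mathcal V$, let $r$ be its largest dimension, and put
$$\ell=\lceil4r\log(2r)+8r\rceil=O(r\Lambda).$$
Words of length at most $\ell$ span each $\operatorname{End}(V)$, and also each $\operatorname{End}(V)\times\operatorname{End}(V')$ for distinct $V,V'\in\mathcal V$. In particular, some word of length at most $\ell$ has different traces on $V$ and $V'$.

### A.2 Frames and refinements

We will use coefficients that depend on the module, such as eigenvalues. The following definitions record the cost of eliminating them.

A *frame* consists of a nonempty finite set $\Omega$ of points, a module $V_\omega\in\mathcal V$ at each point, and a family of functions $\Omega\to\mathbb C$ called *coordinates*. Each coordinate has a nonnegative weight. The *base frame* is $\mathcal V$ itself, with no coordinates.

An *expression with $k$ slots* is a polynomial in the coordinates with coefficients in $\mathcal R^{\otimes k}$. Scalars have $k=0$.

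- Its *value* at $\omega$ lies in $\operatorname{End}(V_\omega)^{\otimes k}$.
- Its *support* is the set of points where the value is nonzero.
- Its *degree* is the maximum, over its monomials, of the sum of all coordinate weights and word lengths.
- Its *cost* is its degree plus $k\ell$.

A *refinement of cost $\Delta$* is a frame $\Omega'$ with a map $\pi:\Omega'\to\Omega$ that preserves modules and the old coordinates, and has the following property. For every expression $G'$ on $\Omega'$ with nonempty support, there is an expression $G$ on $\Omega$ with
$$\emptyset\ne\operatorname{supp}G\subseteq\pi(\operatorname{supp}G'),\qquad \operatorname{cost}G\le\operatorname{cost}G'+\Delta.$$
Refinements compose, and their costs add. Below, $\wedge$ denotes the alternating sum of tensor products.

**Lemma A.2** (Basic operations)**.**

*(a) Restriction to the nonempty support of an expression $F$ is a refinement of cost $\operatorname{cost}F$.*

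*(b) Let $y$ be a one-slot expression of rank at least $b\ge1$ at $\omega_0$. Some expression of cost at most $2b(\deg y+\ell)$ is nonzero at $\omega_0$ and vanishes wherever $\operatorname{rank}y<b$.*

*(c) Let $x,e$ be one-slot expressions with $\deg x\le w$. Put $\mathcal K_\omega=\operatorname{span}\{x^ie:i\ge0\}\subseteq\operatorname{End}(V_\omega)$, and suppose $j=\max_\omega\dim\mathcal K_\omega\ge1$. Let $\Omega'$ consist of all $(\omega,\nu_1,\dots,\nu_j)$ such that $\dim\mathcal K_\omega=j$ and the $\nu_i$ list, with multiplicity and in any order, the eigenvalues of left multiplication by $x$ on $\mathcal K_\omega$. With the $\nu_i$ as new coordinates of weight $w$, this is a refinement of cost $2j^2w+j(\deg e+\ell)$.*

*Proof.* (a) Take $G=G'\otimes F$.

(b) For $b=1$, take $y$. Otherwise take $\mathrm{St}_{2b-2}(yz_1,\dots,yz_{2b-2})\,y$ for words $z_i$. At a point, factor $y=AB$ with $A$ injective and $B$ surjective. The value is
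$$A\,\mathrm{St}_{2b-2}(Bz_1A,\dots,Bz_{2b-2}A)\,B,$$
which vanishes if $\operatorname{rank}y<b$. At $\omega_0$, the matrices $BzA$ with $|z|\le\ell$ span a full matrix algebra of size at least $b$. By multilinearity, some choice of such words gives a nonzero value.

(c) Fix a point $(\omega_0,\nu^0)$ in the support of $G'$. By Lagrange interpolation, there is a polynomial $p(\nu)$ of degree less than $j$ in each variable that equals 1 at $\nu^0$ and 0 at its other distinct rearrangements.

Sum $pG'$ over all permutations of the variables $\nu_i$. The result has the form $\sum_\alpha G_\alpha m_\alpha(\nu)$, where the $m_\alpha$ are monomial symmetric polynomials and the $G_\alpha$ are expressions on $\Omega$. It is nonzero above $\omega_0$ and zero above every point outside $\pi(\operatorname{supp}G')$.

Add $j$ slots, let $x_i$ denote left multiplication by $x$ in the $i$th new slot, and set
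$$G=\sum_\alpha G_\alpha\otimes m_\alpha(x_1,\dots,x_j)\,(e\wedge xe\wedge\dots\wedge x^{j-1}e).$$
The wedge vanishes if $\dim\mathcal K_\omega<j$. Otherwise it spans the line $\bigwedge^j\mathcal K_\omega$. On this line, $m_\alpha(x_1,\dots,x_j)$ acts as the scalar $m_\alpha(\nu)$, as one sees in a basis that triangularizes $x$. Hence $G$ has the required support. The polynomial $p$ adds at most $j^2w$ to the cost, and the wedge adds at most $j^2w+j(\deg e+\ell)$. ∎

### A.3 Traces at quadratic cost

**Lemma A.3** (Simultaneous rank reduction)**.** *The base frame has a refinement of cost $O(r^2\Lambda)$ on which all modules have dimension $r$ and some one-slot expression $e$ of degree at most $2r\log r$ has rank one at every point.*

*Proof.* Apply Lemma A.2(b) with $y=1$ and $b=r$, and restrict to the resulting support. All remaining modules have dimension $r$.

We maintain an expression $e$ of degree at most $\delta$ that has the same rank $\rho$ at every point. Initially $e=1$, $\delta=0$ and $\rho=r$. Suppose $\rho\ge2$.

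*Construction of the next expression.* At each point factor $e=AB$, with $A:\mathbb C^\rho\to V_\omega$ injective and $B$ surjective. Let $z$ be a shortest word such that $M=BzA$ is nonscalar at some point, and put $k=|z|$. Such a word exists because the modules are simple.

Put $x=ez$, so that $x^ie=AM^iB$. Then $\dim\mathcal K_\omega$ is the degree of the minimal polynomial of $M$. Apply Lemma A.2(c) with $w=\delta+k$. We have $2\le j\le\rho$, and the $\nu_i$ are the roots of this minimal polynomial. Define
$$e_i=\prod_{a\ne i}(x-\nu_a)\,e,\qquad \deg e_i\le\delta':=j\delta+(j-1)k.$$
The rank of $e_i$ is the number of largest Jordan blocks of $M$ with eigenvalue $\nu_i$. Each eigenvalue is listed as many times as the size of these blocks. The ranks are therefore positive and sum to at most $\rho$.

Let $(b_1,\dots,b_j)$ be the lexicographically largest vector of these ranks in the frame. It is nonincreasing, because all orderings of the roots are present. At a point attaining it, apply Lemma A.2(b) to each pair $(e_i,b_i)$, and restrict to the common support. Every surviving rank vector is at least $(b_i)$ coordinatewise and at most $(b_i)$ lexicographically, so it equals $(b_i)$.

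Take $e'=e_j$. It has constant rank $\rho'=b_j=\min_ib_i$, and
$$j\rho'\le\rho.\tag{3}$$

*Degree estimate.* We claim that
$$(k+1)\lfloor j/2\rfloor\rho'\le r.\tag{4}$$
Fix a surviving point. Every eigenvalue of $M$ has at least $\rho'$ largest blocks. So there are vectors $v_1,\dots,v_{\rho'}$ for which all the $M^iv_a$ with $0\le i<j$ are linearly independent. Let $Y$ be the span of those with $i$ even and $i\le j-2$. Then $\dim Y=\lfloor j/2\rfloor\rho'$, and $Mv\notin Y$ for every nonzero $v\in Y$.

Put $F_{-1}=0$ and $F_i=\sum_{|z'|\le i}z'AY$. By minimality of $k$, we have $BF_{k-1}\subseteq Y$. For $0\le i\le k$, write $z=z''z'$ with $|z'|=i$. If $v\in Y$ and $z'Av\in F_{i-1}$, then $zAv\in F_{k-1}$. This gives $Mv\in Y$, so $v=0$. Hence $\dim(F_i/F_{i-1})\ge\dim Y$ for each $i$, which proves (4).

Since $j-1\le2\lfloor j/2\rfloor$, inequalities (3) and (4) give
$$\delta'\rho'\le\delta\rho+2r.$$
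The rank at least halves in each round. There are thus at most $\log r$ rounds, and all the degree bounds $\delta'$ are at most $2r\log r$.

*Cost.* We have $jw\le2\delta'$, $j\le\rho$ and $\sum_ib_i\le\rho$. One round therefore costs $O(\rho(\delta'+\ell))=O(\rho r\Lambda)$. The successive values of $\rho$ sum to at most $2r$. ∎

Call a frame a *trace frame* if all its modules have dimension $r$ and, for every word $u$, the trace of $u$ is a coordinate $\mathrm{tr}_u$ of weight $|u|$.

**Lemma A.4** (Adjoining traces and eigenvalues)**.**

*(a) The base frame has a refinement of cost $O(r^2\Lambda)$ that is a trace frame.*

*(b) On a trace frame, let $u$ be a word and let $\Gamma$ be a multiset contained in the spectrum of $u$ at every point. Form all pairs $(\omega,\lambda)$ with $\lambda$ in the multiset difference $\operatorname{Spec}_{V_\omega}(u)\setminus\Gamma$, and give $\lambda$ weight $|u|$. If nonempty, this is a refinement of cost $r|u|$.*

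*Proof.* (a) Take the frame and the expression $e$ of Lemma A.3. At every point, $\operatorname{End}(V_\omega)e$ is isomorphic to $V_\omega$ as a left module. Choose words $z_1,\dots,z_r$ of length at most $\ell$ such that
$$F=z_1e\wedge\dots\wedge z_re$$
is nonzero at some point. The new frame is $\operatorname{supp}F$ with the traces added as coordinates.

Let $\partial_u$ be the sum, over the $r$ slots of $F$, of left multiplication by $u$ in that slot. It raises degree by at most $|u|$. It acts on the line $\bigwedge^r(\operatorname{End}(V_\omega)e)$ as multiplication by $\mathrm{tr}_u$.

Given $G'$, replace each term $G_0\,\mathrm{tr}_{u_1}\cdots\mathrm{tr}_{u_n}$ by $G_0\otimes\partial_{u_1}\cdots\partial_{u_n}F$. The resulting expression has no trace coordinates and has the same values as $G'\otimes F$. The added cost is at most $r(\deg e+2\ell)=O(r^2\Lambda)$.

(b) Write $G'=\sum_nG_n\lambda^n$. For $0\le i<r$, consider
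$$\sum_nG_n\Big(\mathrm{tr}_{u^{n+i}}-\sum_{\gamma\in\Gamma}\gamma^{n+i}\Big).$$
Its value at $\omega$ is $\sum_\lambda\lambda^iG'(\omega,\lambda)$, summed with multiplicity over the multiset difference. It vanishes outside $\pi(\operatorname{supp}G')$. At any given point of that set, it is nonzero for some $i<r$, by the Vandermonde determinant. ∎

### A.4 Halving by Galois conjugation

**Lemma A.5** (Halving)**.** *A trace frame in which $N'\ge2$ distinct modules occur has a refinement of cost $O(s^2\Lambda^5)$ in which at most $N'/2$ occur.*

*Proof.* Choose a word $u$ of length at most $\ell$ whose trace is not constant on the frame. Let $\Gamma$ be the largest multiset contained in all its spectra. Put $E_V=\operatorname{Spec}_V(u)\setminus\Gamma$. These multisets are nonempty and have the same size, and no number lies in all of them.

Suppose some $\nu$ lies in $E_V$ for at least half of the modules. By Newton's identities, $\prod_{\lambda\in E_V}(\nu-\lambda)$ is a scalar expression of degree at most $r|u|$. Restricting to its support proves the lemma. We may therefore assume that
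$$\text{every number lies in }E_V\text{ for fewer than }N'/2\text{ modules.}\tag{5}$$

Adjoin $\lambda_0\in E_V$ by Lemma A.4(b), and restrict to $\lambda_0\ne0$. This frame is nonempty by (5). By (5) again, it suffices to reach a frame on which $\lambda_0$ is constant.

Set
$$g=\lfloor s/r\rfloor,\qquad h=\lceil4\log q\rceil,\qquad P=4g+6h.$$
We draw from the first $P$ primes. The largest is $p_*=O(P\log P)=O(g\Lambda^2)$. We will adjoin nonzero eigenvalues $\lambda_1,\dots,\lambda_h$ of $u$ such that, throughout the frame,
$$\lambda_i^{b_i}=\lambda_{i-1}^{a_i}.\tag{6}$$
Here $a_i>b_i$, and the $2h$ numbers $a_i,b_i$ are distinct primes from this pool.

Suppose $\lambda_0,\dots,\lambda_j$ have been adjoined, with $j<h$. Let $Z$ be the set of distinct tuples $(V,\lambda_0,\dots,\lambda_j)$ that occur in the frame. If at any time $|Z|\le N'/2$, we stop, since the lemma is then proved.

*Step 1: a relation that holds often.* Fix a tuple in $Z$, and let $n\le q$ be the order of $\lambda_j$. By (P2), the automorphisms fixing the characteristic polynomial of $u$ on $V$ induce a subgroup $H\le(\mathbb Z/n)^\times$ of index at most $g$. For every $\theta\in H$, the number $\lambda_j^\theta$ is also an eigenvalue of $u$ on $V$. If primes $a,b$ not dividing $n$ lie in the same coset of $H$, then $a\equiv b\theta\pmod n$ for some $\theta\in H$. It follows that
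$$\lambda_j^a\in\operatorname{Spec}_V(u^b).\tag{7}$$

At most $2h$ primes have been used, and at most $h$ divide $n$. The number $P'$ of other primes in the pool is thus at least $\max\{P/2,2g\}$. The number of pairs of these primes that share a coset is at least
$$\frac{P'}2\Big(\frac{P'}g-1\Big)\ge\frac{P^2}{16g}.$$
There are at most $P^2/2$ pairs in total. By averaging, some pair of unused primes $a>b$ satisfies (7) for at least a fraction $1/(8g)$ of $Z$.

*Step 2: discard or extend.* For this pair, expand
$$\det(\xi-u^b)=\sum_{i=0}^rc_i\,(\xi-\lambda_j^a)^i.$$
By Newton's identities, $c_i$ is a scalar expression of degree at most $(r-i)p_*|u|$. Let $\mu$ be the least index for which $c_\mu$ has nonempty support.

If $\mu=0$, restrict to the support of $c_0$. This *discard* removes at least a fraction $1/(8g)$ of $Z$.

If $\mu\ge1$, adjoin an eigenvalue $\lambda_{j+1}$ of $u$ by Lemma A.4(b), with the empty multiset in place of $\Gamma$. Then restrict to the support of
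$$\sum_{i\ge\mu}c_i\,(\lambda_{j+1}^b-\lambda_j^a)^{i-\mu}.$$
Multiplying this expression by $(\lambda_{j+1}^b-\lambda_j^a)^\mu$ gives $\det(\lambda_{j+1}^b-u^b)=0$. Hence $\lambda_{j+1}^b=\lambda_j^a$ on its support. The support is nonempty: at a point where $c_\mu\ne0$, relation (7) holds because $c_0=0$, and an eigenvalue with $\lambda_{j+1}^b=\lambda_j^a$ gives the value $c_\mu$. This *extension* establishes (6) with $(a_{j+1},b_{j+1})=(a,b)$. Only extensions use up primes.

Repeat Steps 1 and 2 until we stop or have made $h$ extensions. Initially $|Z|\le rN'$, and each extension multiplies $|Z|$ by at most $r$. So there are at most
$$1+8g\ln(2r^{h+1})=O(g\Lambda^2)$$
discards. Each discard or extension costs $O(rp_*\ell)=O(gr^2\Lambda^3)$. The total cost is $O(g^2r^2\Lambda^5)=O(s^2\Lambda^5)$.

*Step 3: high powers at low degree.* Suppose all $h$ extensions have been made. Put
$$n_i=a_1\cdots a_i\,b_{i+1}\cdots b_h,\qquad0\le i\le h.$$
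Then $n_i\le n_h$, $\gcd(n_0,n_h)=1$ and $n_h\ge2^h\ge q^4$. Relations (6) give $\lambda_0^{n_i}=\lambda_i^{n_0}$ and $\lambda_h^{n_i}=\lambda_i^{n_h}$.

Choose integers $\alpha,\alpha'$ with $\alpha n_0+\alpha'n_h=1$, and define the function $\eta=\lambda_0^\alpha\lambda_h^{\alpha'}$ on the frame. Then $\lambda_i=\eta^{n_i}$ for every $i$. By (P1), each of $\lambda_0,\lambda_h$ takes at most $q^2$ values, so $\eta$ takes at most $q^4$ values.

Consider any integer $n$ with $hp_*n_h\le n<(hp_*+1)n_h$. For $i=0,\dots,h-1$ in turn, choose $d_i\in\{0,\dots,a_{i+1}-1\}$ such that
$$a_1\cdots a_{i+1}\ \text{ divides }\ n-\sum_{i'\le i}d_{i'}n_{i'}.$$
This is possible because $n_i/(a_1\cdots a_i)$ is coprime to $a_{i+1}$. The final remainder is $d_hn_h$ for an integer $d_h$. Since $0\le\sum_{i<h}d_in_i\le hp_*n_h$, we have $0\le d_h\le hp_*$. Therefore
$$\eta^n=\prod_{i=0}^h\lambda_i^{d_i}$$
is an expression of degree at most $2hp_*|u|$.

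Choose a polynomial $\psi$ of degree less than $q^4$ that is nonzero at exactly one value taken by $\eta$. Then $\eta^{hp_*n_h}\psi(\eta)$ is an expression of degree at most $2hp_*\ell=O(s\Lambda^4)$. Restrict to its support. There $\eta$ is constant, and so is $\lambda_0$. ∎

### A.5 Proof of Proposition A.1

Apply Lemma A.4(a), and then apply Lemma A.5 at most $\log N$ times. We reach a frame containing a single module $V$. Starting from the one-slot expression $1$ on this frame, the definition of refinement gives a tensor $G\in\mathcal R^{\otimes k}$ of cost $O(s^2\Lambda^5\log(2N))$. It is nonzero on $V$ and zero on every other member of $\mathcal V$.

For words $z_1,\dots,z_{k-1}$, contract $G$ by the linear map
$$y_1\otimes\dots\otimes y_k\mapsto y_1z_1y_2\cdots z_{k-1}y_k.$$
If matrix units on $V$ are used in place of the $z_i$, the entries of these contractions recover all entries of the value of $G$. By multilinearity, some choice of words of length at most $\ell$ gives an element $y\in\mathcal R$ that is nonzero on $V$. It vanishes on the other modules, and $\deg y\le\operatorname{cost}G$.

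The elements $zyz'$ with $|z|,|z'|\le\ell$ therefore span the factor $\operatorname{End}(V)$ and vanish on the others. Induction on $N$, applied to $\mathcal V\setminus\{V\}$, completes the proof. ∎

### A.6 From simple modules to machines

Consider the rational composition factors $W$ of the $K$ transition modules. Each $W\otimes\mathbb C$ is semisimple, since the characteristic is zero. Together they have at most $Kq$ simple constituents.

For $0\le i\le\lfloor\log q\rfloor$, let $I_i\subseteq\mathcal R$ be the ideal annihilating $W\otimes\mathbb C$ for all these factors with $\dim W<2^{i+1}$. By Proposition A.1, there is
$$D_i=O\big(4^i\Lambda^5\log(2Kq)\big)$$
such that every word of length $D_i$ is congruent modulo $I_i$ to a combination of shorter words.

Define $J_0=I_0$ and $J_i=J_{i-1}I_iJ_{i-1}$. We claim that $J_i$ annihilates the complexification of every rational subquotient of dimension less than $2^{i+1}$ of a transition module. This is clear for $i=0$. For $i\ge1$, a composition series of such a subquotient has a factor with total dimension less than $2^i$ on each side of it. The ideal $I_i$ annihilates that factor, and $J_{i-1}$ annihilates each side. The claim follows.

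Put $L_0=D_0$ and $L_i=2L_{i-1}+D_i$. Split a word of length $L_i$ into pieces of lengths $L_{i-1},D_i,L_{i-1}$, and multiply the corresponding three relations. By induction, the word is congruent modulo $J_i$ to a combination of shorter words. Also $L_i=O(4^i\Lambda^5\log(2Kq))$.

Take $i=\lfloor\log q\rfloor$. Every word then acts, on all $K$ machines simultaneously, as a linear combination of words of length less than $L_i$. Apply this to the part of an input sequence after its first letter. If $f$ vanishes at lengths $1,\dots,L_i$, it vanishes on $\Sigma^+$. ∎

## B Recurrent Threshold Networks

### B.1 Removing the number of subnetworks

The *spike function* of a subnetwork maps an input sequence to its final spike vector.

**Lemma B.1.** *Suppose every subnetwork in a class has a spike function computable with $q$ states. Suppose also that, over any set of $n$ inputs, the class has at most $(2nQ)^p$ distinct spike functions, where $Q\ge q$ and $p\ge1$. Then parallel networks from the class have horizon*
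$$O\big(q^2\log^5(2q)\,p\log(2pQ)\big).$$

*Proof.* Let $f\ne0$ be a difference of two networks. Take a shortest sequence on which $f$ is nonzero, and let $n$ be its length. Restrict the alphabet to the at most $n$ inputs in this sequence. Subnetworks with the same spike function over this alphabet can be merged by adding their readouts. At most $(2nQ)^p$ machines remain.

Theorem 3.1 gives $n\le A\log(2nQ)$ with $A=O(q^2\log^5(2q)\,p)$. Hence $n=O(A\log(2AQ))$. Finally, $\log(2AQ)=O(\log(2pQ))$. ∎

We use the standard consequence of Sauer's lemma that $H$ affine functions on $\mathbb R^k$, thresholded at zero, produce at most $(H+1)^{k+1}$ binary patterns.

### B.2 Upper bounds in Theorem 3.2

A subnetwork has at most $q=2^m$ states, so Moore's bound gives horizon $O(2^m)$ for a single subnetwork.

Each neuron has at most $d+m+1$ parameters. Over $n$ inputs, it is evaluated at no more than $n2^m$ distinct arguments. There are at most $2^m$ choices of layer sizes. So Lemma B.1 applies with $Q=2^m$ and $p=O(m(d+m))$. It gives
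$$T_m=O\big(4^mm^6(d+m)(m+\log d)\big)=O\big(4^mm^8d\log(2d)\big).\qquad∎$$

## C Proof of Theorem 3.3

Contraction and distance from the threshold are known to produce eventually periodic spiking in autonomous LIF networks (Cessac, 2008). We need a quantitative version for driven networks, with a hypothesis on short sequences only.

Rescale each neuron's input weights, bias, reset and initial potential so that $1\le|U^t|\le\kappa$ for $1\le t\le T$. This changes no spikes.

**A rounded machine.** Let $\varepsilon=1/(4\tau)$. The multiples of $\varepsilon$ in $[-\kappa-1,\kappa+1]$ form a grid with at most $17\kappa\tau$ points. Run the subnetwork while rounding each new potential to the nearest grid point, with ties rounded up, and compute spikes from the rounded values. With a separate initial state, this machine has at most $q_1=(17\kappa\tau)^m+1\le T$ states.

Suppose the true and rounded potentials differ by at most $1/4$, and all spikes so far agree. If the next rounding error is at most $\varepsilon$, the next difference is at most
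$$(1-1/\tau)/4+\varepsilon=1/4.\tag{8}$$
For $t\le T$, the true potential has modulus in $[1,\kappa]$, so the value being rounded lies in $[-\kappa-1,\kappa+1]$. Induction over time and layers now shows that the spikes agree and that the rounded potentials have modulus in $[3/4,\kappa+1/4]$.

Every reachable state of the rounded machine is reached within $q_1$ steps. Its potentials therefore have modulus in $[3/4,\kappa+1/4]$ at all positive times. In particular, an extreme grid point is never selected, so every rounding error is at most $\varepsilon$. Applying (8) again, the true and rounded spikes agree at all times, and
$$1/2\le|U^t|\le\kappa+1/2\qquad\text{for all }t\ge1.\tag{9}$$

**Number of states.** Suppose two nonempty sequences lead to true potential vectors that differ by less than 1 in every coordinate. By (9), their spikes agree. After a further common input, the differences are multiplied by the leaks, layer by layer, so all later spikes agree too. Cover $[-\kappa-1/2,\kappa+1/2]$ by at most $2\kappa+2$ half-open unit intervals. It follows that the minimal machine for the spike function has
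$$q\le(2\kappa+2)^m+1$$
states.

**Number of spike functions.** Over a set of $n$ inputs, the spike function is determined by the transition table of the rounded machine. Each neuron's update before rounding is affine in at most $d+m+4$ parameters, counting the product of its leak and initial potential as one parameter. Its table is determined by at most $nq_1^3$ comparisons of these affine functions with grid midpoints.

Lemma B.1 therefore applies with $Q=q_1^3$ and $p=O(m(d+m))$. The resulting bound is at most the second term in the hypothesis on $T$. ∎

## D Proofs of the Lower Bounds

### D.1 Periodic sequences

We use the classical dimension count for periodic sequences. Let $\mathcal N$ be a finite set of periods. Over $\mathbb C$, the span of the sequences with these periods contains $t\mapsto\zeta^t$ for every root of unity $\zeta$ whose order lies in $\mathcal N$. The real span therefore has dimension at least $\Phi=\sum_{n\in\mathcal N}\varphi(n)$, where $\varphi$ is Euler's function.

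This span contains a nonzero sequence vanishing at $t=1,\dots,\Phi-1$. Any class containing the span thus has horizon at least $\Phi$. Recall that $\sum_{n\le q}\varphi(n)\ge cq^2$.

**Theorem 4.1(1).** A $q$-state machine computes any sequence with period at most $q$. Take the $\min\{K,q\}$ periods $n\le q$ with the largest values of $\varphi(n)$. Their totients sum to at least $cq\min\{K,q\}$. ∎

### D.2 Threshold counters

Threshold networks with cycles of maximal length go back to Arimoto (1963). We give an explicit construction.

For $x\in\{\pm1\}^b$, let $p$ be the length of its initial constant run. Define
$$F(x)_i=\begin{cases}(-1)^{p-i+1}x_i,&i\le p,\\ x_i,&i>p.\end{cases}$$
Encode $x$ by the bits $\mathbb I\{x_i\ne x_{i+1}\}$ for $i<b$, followed by $\mathbb I\{x_b=-1\}$, with the least significant bit first. In this encoding, $F$ subtracts 1 modulo $2^b$. It is therefore a single cycle.

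Put $\epsilon_{ij}=1$ for $j<i$ and $\epsilon_{ij}=(-1)^{j-i}$ for $j>i$. Then
$$F(x)_i=\operatorname{sign}\Big(\sum_{j\le b,\ j\ne i}\epsilon_{ij}2^{-j}(x_i-x_j)+\epsilon_{i,b+1}2^{-b}x_i\Big),$$
because the first nonzero term exceeds all later terms together in absolute value. After an affine change to $\{0,1\}$ coordinates, $F$ is a recurrent layer of $b$ threshold neurons.

Let $s_0,s_1,\dots$ be the orbit of the initial state, and let $2\le n\le2^b$. Add a neuron that fires when the preceding counter state was $s_{n-2}$. Give it large outgoing weights that force the next counter state to be $s_0$. The counter now has period $n$. One more neuron, detecting a chosen counter state, outputs the indicator of any chosen residue class modulo $n$.

**Lower bounds in Theorem 3.2.** For $m\ge3$, take $b=m-2$. One subnetwork can stay silent until time $2^{m-2}$, which gives the bound for a single subnetwork. The class $\mathcal F_m$ contains the span of all sequences with period at most $2^{m-2}$, so $T_m\ge c4^m$ by D.1. Smaller $m$ are covered by adjusting $c$. ∎

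### D.3 Large alphabets

**Theorem 4.1(2).** On $d$ letters, inclusion–exclusion gives
$$\mathbb I\{\text{every letter occurs}\}=\sum_{\emptyset\ne A\subseteq\Sigma}(-1)^{|A|+1}\,\mathbb I\{\text{some letter of }A\text{ occurs}\}.$$
The left side first becomes nonzero at length $d$. Each term on the right has two states. On one-hot inputs, its indicator is computed by the single neuron $h^t=\sigma(\sum_{a\in A}X_a^t+h^{t-1}-1/2)$. ∎

### D.4 LIF oscillators

**Theorem 4.1(3).** Fix $n\ge2$. Take one neuron with zero input weights, bias 1 and leak $\beta=1-1/n$. Define
$$v_0=1-\beta/2,\qquad v_1=-1/2,\qquad v_{i+1}=(v_i-1)/\beta\quad(1\le i\le n-2).$$
Choose the reset to be $\beta v_0+1-v_{n-1}>0$. The potential then follows the cycle
$$v_{n-1}\to\dots\to v_1\to v_0\to v_{n-1},$$
and the neuron spikes only at $v_0$. A suitable $U^0$ makes $U^1$ any chosen point of this cycle.

Since $\beta^{-(n-1)}\le3$, every $|v_i|$ lies in $[1/2,3n]$. The neuron thus has time constant $n$ and dynamic range at most $6n$. Readouts of these neurons span all sequences with a period $n$ satisfying $2\le n\le\min\{\kappa/6,\tau\}$. The bound follows from D.1, with $c$ adjusted when this range is empty. ∎
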